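# THE COLLAPSE DEPTH OF HIGH-DIMENSIONAL HOMOGENIZED TRANSFORMERS AT LOW TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the continuous-depth transformer with resampled attention and MLP layers, nearby tokens cluster when a sum of two exponents, $\lambda_{\rm MLP}+\lambda_{\rm ATT}$, is negative. This sum involves neither the number $N$ of tokens nor the standard deviation $\beta$ of the attention logits. We show that the depth of collapse depends drastically on both. Let $N$ and the dimension $d$ tend to infinity with $\log N=o(d)$. Keep fixed the MLP kernel $\kappa$, with $\kappa(0)>0$, and the variance $v$ of the value weights. Suppose that, to leading order in $d$, the MLP exponent is positive and the sum is negative. For $\beta\ge(\log N)^{3/2}$, we prove that independent uniform tokens collapse at depth
$$(\log N)^{(1+o(1))\,\lambda_{\rm MLP}/(\kappa(1)+v)},$$
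which is superexponential in $d$. For small $\beta$, the same model contracts every configuration at a rate of order $d$. If the MLP exponent is negative to leading order, such a rate holds at every temperature. In this regime, fast collapse at all temperatures is therefore decided by the MLP alone.

## 1 INTRODUCTION

A deep transformer moves its tokens like interacting particles on a sphere, and in many models the particles end up at one point (Geshkovski et al., 2025). A network has finitely many layers, so it matters how soon this happens.

We study this question for the model of Anonymous (2027), which couples the attention noise of Koubbi et al. (2026) to the MLP noise of Agazzi et al. (2026). That paper proves local clustering when $\lambda_{\rm MLP}+\lambda_{\rm ATT}<0$ and excludes clustering when the sum is positive (see also Scardala et al., 2026). It also obtains a global rate of collapse, but only for a contracting MLP and sufficiently small logits.

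How far can such a rate be extended toward the local threshold? In high dimension, we find that the restriction on the logits can be removed, while the restriction on the MLP cannot. Sharp attention contributes $\lambda_{\rm ATT}$ only once the squared distances between tokens are of order $1/\log N$. If the MLP is expanding, the tokens reach that scale through a rare fluctuation, whose cost we compute to leading order.

### 1.1 CONTRIBUTIONS

All our main results concern the limit $d,N\to\infty$ with $\log N=o(d)$, for a fixed MLP kernel $\kappa$ with $\kappa(0)>0$ and a fixed value variance $v$. Set
$$\mu:=\kappa'(1)-\kappa(1),\qquad \alpha:=\frac{\mu d}{2(\kappa(1)+v)} .$$
Up to bounded terms, $\lambda_{\rm MLP}=\mu d/2$ and $\lambda_{\rm ATT}=-vd/2$, so the local threshold is $\mu=v$.

- If $0<\mu<v$ and $\beta\ge(\log N)^{3/2}$, independent uniform tokens collapse at depth $(\log N)^{(1+o(1))\alpha}$ (Theorem 1). The upper bound holds for every temperature and every input.
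- In the same setting, the squared diameter below which collapse is guaranteed to be fast has exact order $1/\log N$ (Theorem 3).
- Every input contracts at a rate of order $d$ if $\mu<0$, at any temperature, or if $\mu<v$ and $\beta$ is below a constant (Theorem 4). The Lyapunov exponents at synchronization therefore do not determine the global rate, even approximately (Corollary 6).

### 1.2 RELATED WORK

It is known that sharp random attention contracts weakly. Koubbi et al. (2026) approximate the attention-only dynamics of a simplex by an ODE on bounded time intervals, and observe that its drift is small at low temperature. They also prove a slow-motion estimate in a mean-field regime. Giorlandino & Goldt (2025) use the random energy model to derive overlap recursions at infinite width and context length, with a transition at $\beta\asymp\sqrt{\log N}$. These works identify the mechanism behind our barrier. Their deterministic descriptions, like that of Cowsik et al. (2024), do not describe the fluctuation that crosses it. To our knowledge, no sharp escape depth was known for this model.

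Metastability has other sources too. Geshkovski et al. (2024) prove that separated clusters of deterministic attention persist for a time exponential in the inverse temperature. Shalova (2026) studies metastability caused by a weak bias in a linear random flow. Our escape depth is bounded uniformly in the temperature and involves no small bias.

Powers of distances are classical Lyapunov functions for stochastic flows (Baxendale & Stroock, 1988), and Anonymous (2027) uses them in this model. Determinants are equally classical for random linear flows (Newman, 1986). Our estimate on softmax sampling belongs to the theory of Gaussian disorder chaos (Chatterjee, 2008). As in Eldan (2020), it compares energies before and after a perturbation. Our upper bound uses the change of measure of Freidlin & Wentzell (2012).

## 2 SETUP AND NOTATION

A configuration is $X=(X^1,\dots,X^N)\in\mathcal M:=(\mathbb S^{d-1})^N$. For $\theta=(V,H)$, let
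$$\mathrm{Attn}_\theta[X](x):=\frac{\sum_j e^{\langle Hx,X^j\rangle}VX^j}{\sum_j e^{\langle Hx,X^j\rangle}} .$$
Under the parameter law $\nu$, all entries are independent, with $V_{ab}\sim\mathcal N(0,v)$ and $H_{ab}\sim\mathcal N(0,\beta^2)$. In the notation of Anonymous (2027), $v=\sigma_V^2/d$ and $\beta=\sigma_H/\sqrt d$.

The MLP is a Gaussian field with $\mathbb E[B_t(x)B_s(y)^\top]=(t\wedge s)\kappa(\langle x,y\rangle)I_d$. As in that paper, $\kappa(r)=\sum_{n\ge0}\kappa_nr^n$ with $\kappa_n\ge0$, and $\kappa\in C^2([-1,1])$. Let $W$ be an independent cylindrical Wiener process on $L^2(\nu)$, and let $P_x:=I_d-xx^\top$. The model is the Itô system
$$
\begin{aligned}
\mathrm dX^i&=P_{X^i}\,\mathrm dZ^i-\tfrac12X^i\Big[\int\|P_{X^i}\mathrm{Attn}_\theta[X](X^i)\|^2\,\nu(\mathrm d\theta)+(d-1)\kappa(1)\Big]\mathrm dt,\\
\mathrm dZ^i&=\int\mathrm{Attn}_\theta[X](X^i)\,W(\mathrm d\theta,\mathrm dt)+\mathrm dB_t(X^i).
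\end{aligned}\tag{1}
$$
The input $X_0$ is independent of the noise. We write $\mathcal L$ for the generator, and $\Gamma(f)$ for the quadratic variation rate of $f(X_t)$. The two exponents are
$$\lambda_{\rm MLP}=\tfrac12[(d-3)\kappa'(1)-(d-1)\kappa(1)],\qquad\lambda_{\rm ATT}=-\tfrac12(d-1)v .$$

The overlaps are $\rho_{ij}:=\langle X^i,X^j\rangle$, with mean $\rho:=N^{-2}\sum_{i,j}\rho_{ij}$. The deficits are $u_{ij}:=1-\rho_{ij}=\frac12\|X^i-X^j\|^2$, with maximum $M$. The *collapse depth* is
$$T_{\rm col}:=\sup\{t\ge0:M(X_t)>1/N\}.$$

**Standing assumption.** The kernel $\kappa$ and the number $v>0$ are fixed, and $\kappa(0)>0$. Limits are taken as $d\to\infty$, with $N=N_d\to\infty$ and $\log N=o(d)$. The scale $\beta$ may depend on $d$.

Any output bias gives $\kappa(0)>0$. We put $\bar K:=\kappa(1)+v$, so that $\alpha=\lambda_{\rm MLP}/\bar K+O(1)$. Constants never depend on $d$, $N$, $\beta$ or the configuration.

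## 3 MAIN RESULTS

We begin with a heuristic. Suppose all pairs have the same small deficit $u$, and each query selects a single key. The drift of $\log u$ is then about $(\mu-vp)d$, where $p$ is the probability that two queries select the same key. This probability is near one for $u\ll1/\log N$ and near zero for $u\gg1/\log N$.

When $0<\mu<v$, the variable $\log u$ must therefore descend a distance $\log\log N$ against a drift $\mu d$. The fluctuation shared by all pairs has variance rate $4\bar K$. A Brownian motion with these parameters makes the descent with probability $(\log N)^{-\alpha}$. The next theorem shows that no other route is cheaper to leading order.

**Theorem 1.** *Suppose $0<\mu<v$, and fix $\varepsilon\in(0,1)$. Set*
$$\Lambda:=\min\Big\{\log N,\frac{\beta}{\sqrt{\log N}}\Big\},\qquad T_-:=\Lambda^{(1-\varepsilon)\alpha},\qquad T_+:=(\log N)^{(1+\varepsilon)\alpha}.$$

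*(i) Suppose $\Lambda\to\infty$ and the initial tokens are independent and uniform. There is a constant $c>0$ such that*
$$\mathbb P\big(1-\rho(X_t)\ge1/\Lambda\text{ for all }t\le T_-\big)\to1,\qquad\inf_{t\le T_-}\mathbb P\big(1-\rho(X_t)\ge c\big)\to1 .$$

*(ii) Uniformly in $\beta\ge0$ and $X_0\in\mathcal M$,*
$$\mathbb P_{X_0}\big(M(X_t)\le e^{-(v-\mu)td/4}\text{ for all }t\ge T_+\big)\to1 .$$

*(iii) If $\beta\ge(\log N)^{3/2}$ and the initial tokens are independent and uniform, then*
$$\frac{\log T_{\rm col}}{d\,\log\log N}\longrightarrow\frac{\kappa'(1)-\kappa(1)}{2(\kappa(1)+v)}\qquad\text{in probability.}$$

**Remark 2.** Part (iii) follows from (i) and (ii), since then $\Lambda=\log N$. For the long-context scaling $\beta\asymp\log N$ (Chen et al., 2025), the same two parts place $T_{\rm col}$ between $(\log N)^{(1/2-o(1))\alpha}$ and $(\log N)^{(1+o(1))\alpha}$.

*Proof sketch.* Over such long times, some pairs come very close and some tokens stray from the rest. We therefore need estimates valid for irregular configurations. For (i), we measure separation by the smallest Gram determinant among all groups of $k$ tokens, with $k$ a large constant. While it is not too small, the configuration has large Gaussian width, and this forces nearby queries to select different keys. Those keys form another group of $k$ tokens, whose determinant is at least the minimum. The resulting attention noise cancels the attention contraction, and a sum of negative powers of determinants is a Lyapunov function. For (ii), we tilt the noise to squeeze all tokens together and compute the entropy of the tilt. Appendices B–D contain the proofs.

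The next result locates the barrier.

**Theorem 3.** *Suppose $0<\mu<v$.*

*(i) There is $c_0>0$ such that, uniformly in $\beta\ge0$ and in $X_0$ with $M(X_0)\le c_0/\log N$,*
$$\mathbb P_{X_0}\big(M(X_t)\le3M(X_0)e^{-(v-\mu)td/2}\text{ for all }t\ge0\big)\to1 .$$

*(ii) For each $\varepsilon\in(0,1)$ there is $C_0$ with the following property. Suppose $\beta\ge(\log N)^{3/2}$ and $\max_{i\ne j}|u_{ij}(X_0)/s-1|\to0$ for some $s=s_d\in[C_0/\log N,1]$. Then $\mathbb P_{X_0}(T_{\rm col}\ge(\log N)^{(1-\varepsilon)\alpha})\to1$.*

Inputs as in (ii) exist: take $X_0^i=\sqrt{1-s}\,e+\sqrt s\,Y^i$, where $e$ is a unit vector and the $Y^i$ are nearly orthogonal unit vectors in $e^\perp$.

The delay requires both an expanding MLP and logits that are not small.

**Theorem 4.** *Suppose that one of the following holds.*

*(i) $\mu<0$ and $\beta\ge0$ is arbitrary. Set $\gamma:=-\mu$.*

*(ii) $\mu<v$ and $v\beta^2\le\gamma$, where $\gamma:=\frac12\min\{\kappa(0),v-\mu\}$.*

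*Then, uniformly in these $\beta$, in $X_0\in\mathcal M$ and in $t\ge0$,*
$$\mathbb E_{X_0}M(X_t)\le(1+o(1))\,M(X_0)\,e^{-(\gamma-o(1))td}.$$

**Remark 5.** In our regime, the global condition of Anonymous (2027, Theorem 4) requires $\beta=O(d^{-1/2})$. Part (i) removes this restriction. It is stated for the largest deficit, whereas that theorem treats the mean deficit and applies to every $d\ge3$ and $N$.

## 4 COLLAPSE DEPTH AND LYAPUNOV EXPONENTS

At a synchronized state, Anonymous (2027, Theorem 9) computes the pathwise and second-moment growth rates of the Jacobian $J^\perp$ in the directions that separate tokens:
$$\lambda(J^\perp)=\lambda_{\rm MLP}+\lambda_{\rm ATT},\qquad\bar\lambda(J^\perp)=(d-1)\kappa'(1)-(d-3)\bar K .$$
Without attention, a negative $\bar\lambda(J^\perp)$ gives global decay of the mean deficit at rate $|\bar\lambda(J^\perp)|$. With attention this fails badly. For $0<\mu<v$ both exponents are negative and of order $d$, yet the following holds.

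**Corollary 6.** *Suppose $0<\mu<v$ and $\beta\ge(\log N)^{3/2}$. If $\mathbb E_{X_0}[1-\rho(X_t)]\le Ce^{-c_dt}$ for all $X_0$ and $t$, with $C$ independent of $d$, then $c_d\le(\log N)^{-(1-o(1))\alpha}$.*

*Proof.* Average over uniform inputs and take $t=T_-$. Theorem 1(i) bounds $c_dT_-$ above by a constant, for every fixed $\varepsilon$. ∎

## 5 AN EXPLICIT EXAMPLE

In the MLP of Anonymous (2027), take zero biases and the activation $\varphi(z)=\cos(\sqrt{2d}\,z)+\sin(\sqrt{2d}\,z)$. The preactivations have variance $1/d$, so $\kappa(r)=e^{-2(1-r)}$. With $v=2$ we get
$$\mu=1,\qquad\lambda(J^\perp)=-\frac{d+3}2,\qquad\bar\lambda(J^\perp)=7-d,\qquad\alpha=\frac d6 .$$
For $\beta\le1/(2e)$, the expected largest deficit falls below any fixed level by depth $O(1/d)$. For $\beta\ge(\log N)^{3/2}$, the exponents are unchanged, but uniform tokens collapse at depth $(\log N)^{(1/6+o(1))d}$.

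## 6 CONCLUSION

In the regime studied here, the model has two thresholds. The local one, $\mu=v$, decides whether collapse happens. A second one, $\mu=0$, decides whether it is fast at every temperature. Between them, sufficiently sharp attention postpones collapse to depth $(\log N)^{(1+o(1))\alpha}$.

**Limitations and future work.** Our results concern the diffusion (1). We do not claim that a discrete network follows it for such long times. We do not treat $\mu\in\{0,v\}$, kernels with $\kappa(0)=0$, or contexts of exponential length in $d$. The sharp exponent for $\beta=(\log N)^b$ with $1/2<b<3/2$ remains open.

## A THE ACTION OF THE GENERATOR ON DEFICITS AND DETERMINANTS

Fix $X$, and let $g$ be a standard Gaussian vector in $\mathbb R^d$. Define
$$p_j(g):=\frac{e^{\beta\langle g,X^j\rangle}}{\sum_le^{\beta\langle g,X^l\rangle}},\qquad m(g):=\sum_jp_j(g)X^j,\qquad w:=\mathbb E\max_j\langle g,X^j\rangle .$$
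For $r\in[-1,1]$, let $g'=rg+\sqrt{1-r^2}\,\xi$, with $\xi$ an independent copy of $g$. The Hermite expansion of $m$ gives
$$a(r):=\mathbb E\langle m(g),m(g')\rangle=\sum_{n\ge0}a_nr^n,$$
where $a_n\ge0$ is the squared $L^2$ norm of the degree-$n$ component.

The pair $(HX^i,HX^j)$ has the law of $(\beta g,\beta g')$ with $r=\rho_{ij}$. Averaging over $V$ therefore turns (1) into
$$\mathrm dX^i=P_{X^i}\mathrm dZ^i-\tfrac{d-1}2K(1)X^i\,\mathrm dt,\qquad\mathrm dZ^i(\mathrm dZ^j)^\top=K(\rho_{ij})I_d\,\mathrm dt,\qquad K:=\kappa+va.\tag{2}$$
Both $a$ and $K$ depend on the current configuration.

**Lemma 7.** *For all $X$, $r\in[-1,1]$ and $u\in[0,2]$:*

*(a) $1-M\le a(r)\le a(1)\le1$. In particular $K(1)\le\bar K$.*

*(b) $\beta(1-a(1))\le\sqrt{2\log N}$.*

*(c) $a(1)-a(1-u)\le\min\{\beta^2u,\ \pi M\sqrt{u\log N}\}$.*

*Proof.* Part (a) holds because $\langle m(g),m(g')\rangle$ is an average of overlaps and $a_n\ge0$.

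The Jacobian $Dm$ is $\beta$ times the covariance of the tokens under $p(g)$. Thus $\|Dm\|_F\le\operatorname{tr}Dm=\beta(1-\|m\|^2)$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}Dm=\mathbb E\langle g,m(g)\rangle\le w$. Since $w\le\sqrt{2\log N}$, this proves (b).

The first bound in (c) follows from $1-r^n\le n(1-r)$ and $\sum_nna_n=\mathbb E\|Dm\|_F^2\le\beta^2$. For the second, note that $w=\mathbb E\max_j\langle g,X^j-X^1\rangle\le2\sqrt{M\log N}$. Join $g$ to $g'$ by the Maurey–Pisier path $g\cos\phi+\xi\sin\phi$. Its position and velocity are independent standard Gaussians. Hence, for $r=1-u$,
$$\mathbb E\|m(g)-m(g')\|\le\arccos(r)\,\mathbb E\|Dm\|_F\le\pi\sqrt{u/2}\cdot2\sqrt{M\log N}.$$
Conclude using $\|m(g)-m(g')\|\le\sqrt{2M}$ and $a(1)-a(r)=\frac12\mathbb E\|m(g)-m(g')\|^2$. ∎

For a pair with deficit $u$ and overlap $r$, Itô's formula gives (Anonymous, 2027, Lemma 12)
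$$\mathcal Lu=(d-1)rK(1)-(d-2+r^2)K(r),\qquad\Gamma(u)=2(1-r^2)\big(K(1)-rK(r)\big).$$
Since $0\le K(1)-K(r)\le\kappa'(1)u+vM$, these identities imply
$$\mathcal Lu\le d\,\big(rK(1)-K(r)\big)+3\bar Ku,\qquad\Gamma(u)\le CuM.\tag{3}$$

For a set $I$ of $k$ indices, let $G_I:=(\rho_{ij})_{i,j\in I}$. We write $f[G]$ for the entrywise application of $f$ to $G$.

**Lemma 8.** *Suppose $G=G_I$ is invertible, and set $S_I:=\operatorname{tr}(G^{-1}K[G])\ge0$. Then*
$$\mathcal L\log\det G=(d-k-1)S_I-k(d-2)K(1),\qquad\Gamma(\log\det G)\le4S_I+4k^2K(1).$$

*Proof.* In this proof, $X$ is the $d\times k$ matrix of the tokens in $I$. Let $Z$ be a centered Gaussian matrix whose columns satisfy $\mathbb EZ^i(Z^j)^\top=K(\rho_{ij})I_d$. For a unit vector $x$,
$$\frac{x+sz}{\|x+sz\|}=x+sP_xz-s^2\big(\tfrac12\|P_xz\|^2x+\langle x,z\rangle P_xz\big)+O(s^3).$$
With $x=X^i$ and $z=Z^i$, the coefficient of $s^2$ has mean equal to the drift in (2). It therefore suffices to expand
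$$\log\det\big((X+sZ)^\top(X+sZ)\big)-\sum_i\log\|X^i+sZ^i\|^2 .$$
The generator is the mean of the coefficient of $s^2$, and $\Gamma$ is the variance of the coefficient of $s$.

Put $Y=X^\top Z$, so that $\mathbb EY_{ij}Y_{ln}=G_{il}K(\rho_{jn})$. The $s^2$ coefficient of the first term is
$$\operatorname{tr}(G^{-1}Z^\top Z)-\operatorname{tr}(G^{-1}YG^{-1}Y^\top)-\operatorname{tr}(G^{-1}YG^{-1}Y),$$
with mean $dS_I-kS_I-S_I$. The case $k=1$ shows that each subtracted logarithm contributes $(d-2)K(1)$.

The coefficient of $s$ is $2\operatorname{tr}((G^{-1}-I_k)X^\top Z)$. Its variance is $4\operatorname{tr}((G^{-1}-2I_k+G)K[G])$, which is at most $4S_I+4k^2K(1)$. ∎

## B NEARBY QUERIES SELECT DIFFERENT KEYS

The first estimate needs no information on the configuration beyond its width $w$ and its kernel $a$.

**Lemma 9.** *Let $\beta,w>0$, $s\in(0,1)$ and $r=1-s$. Given $g,g'$, sample indices $\iota\sim p(g)$ and $\iota'\sim p(g')$ independently. Then*
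$$\mathbb P(\iota=\iota')\le\frac{20\,(1-a(r))}{s\,w^2}+e^{-\beta sw/2}.$$

*Proof.* Let $h(g):=\beta^{-1}\log\sum_je^{\beta\langle g,X^j\rangle}$, so that $\nabla h=m$ and $\mathbb Eh\ge w$. The vector $\xi$ is independent of $(g,\iota)$. Set
$$Y:=h(g')-rh(g)-\sqrt{1-r^2}\,\langle\xi,X^\iota\rangle .$$
Then $\mathbb EY=s\,\mathbb Eh\ge sw$ and $p_\iota(g')=p_\iota(g)^re^{-\beta Y}$. Consequently
$$\mathbb P(\iota=\iota')=\mathbb E\,p_\iota(g')\le\mathbb P(Y\le sw/2)+e^{-\beta sw/2}.$$

We bound the variance of $Y$ in two parts. The Gaussian Poincaré inequality in $\xi$ gives
$$\mathbb E\operatorname{Var}(Y\mid g,\iota)\le(1-r^2)\,\mathbb E\|m(g')-X^\iota\|^2=(1-r^2)\big(a(1)+1-2a(r)\big)\le4s(1-a(r)).$$
Next, let $h_n$ be the degree-$n$ Hermite component of $h$. We have $\mathbb E[Y\mid g,\iota]=\sum_n(r^n-r)h_n(g)$ and $(n+1)\mathbb Eh_{n+1}^2=a_n$. Using $1-r^n\le ns$,
$$\operatorname{Var}\mathbb E[Y\mid g,\iota]=\sum_{n\ge1}\frac{r^2(1-r^n)^2a_n}{n+1}\le s\sum_n(1-r^n)a_n\le s(1-a(r)).$$
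Thus $\operatorname{Var}Y\le5s(1-a(r))$, and Chebyshev's inequality finishes the proof. ∎

Fix $k\ge2$, and assume $N\ge k^2$ from now on. Our measure of separation is
$$\ell(X):=\min_{|I|=k}(\det G_I)^{1/(k-1)}\in[0,1].$$
Write $\omega_k:=k^{-1/(k-1)}$. Note that $\omega_k\ge\frac12$ and $\omega_k\to1$ as $k\to\infty$.

**Lemma 10.** *In every set of $k$ indices, the average deficit over distinct pairs is at least $\omega_k\ell$. Moreover $1-\rho\ge\ell/4$, and $w^2\ge c\,\ell\log N$ for an absolute constant $c>0$.*

*Proof.* Let $\bar u$ be this average, and let $x_1\ge\dots\ge x_k$ be the eigenvalues of $G_I$, which sum to $k$. Testing on the all-ones vector gives $x_1\ge k-(k-1)\bar u$. The AM–GM inequality for the other eigenvalues gives $\det G_I\le k\bar u^{k-1}$, which is the first claim. Averaging over $I$ gives $1-\rho\ge(1-1/N)\omega_k\ell\ge\ell/4$.

The tokens at deficit less than $\ell/8$ from a given token have mutual deficits less than $\ell/2$, so there are fewer than $k$ of them. A greedy choice yields at least $N/k\ge\sqrt N$ tokens at mutual distance at least $\sqrt\ell/2$. Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1) states that $n$ points at mutual distance at least $\delta$ have Gaussian width at least $c'\delta\sqrt{\log n}$, with $c'$ absolute. This proves the last claim. ∎

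**Proposition 11.** *For every $k\ge2$ and $R\ge2$ there is $A\ge4$ such that $\ell=\ell(X)\ge A/\Lambda$ implies*
$$\sum_na_n\min\{1,n\ell/R\}\ge(\omega_k-1/k)\,\ell .$$

*Proof.* Put $s=\ell/R$ and $r=1-s$. The left side is at least $a(1)-a(r)$. By Lemma 7(b), $1-a(1)\le\sqrt2/\Lambda\le\ell/(2k)$ when $A$ is large. It remains to show that $1-a(r)\ge(\omega_k-\frac1{2k})\ell$. We may assume $1-a(r)\le\ell$.

Lemma 10 and the definition of $\Lambda$ give $w^2\ge cA$ and $\beta\ell\ge A$. Lemma 9 then gives, for large $A$,
$$\mathbb P(\iota=\iota')\le\frac{20R}{w^2}+e^{-\beta\ell w/(2R)}\le k^{-3}.$$
Let $g_i=\sqrt r\,\xi_0+\sqrt s\,\xi_i$ for $i=1,\dots,k$, where the $\xi_i$ are independent standard Gaussians. Sample $\iota_i\sim p(g_i)$ conditionally independently. These indices are all distinct with probability at least $1-\frac1{2k}$. On that event their average deficit is at least $\omega_k\ell$, by Lemma 10. Each pair has expected deficit exactly $1-a(r)$. Hence $1-a(r)\ge(1-\frac1{2k})\omega_k\ell$. ∎

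## C PROOFS OF THE LOWER BOUNDS

Throughout this appendix $0<\mu<v$. We first show that groups of nearly minimal determinant receive enough noise.

**Lemma 12.** *Fix $\eta\in(0,1)$. For every sufficiently large $k$ there are $A\ge4$ and $\ell_1\in(0,\frac12)$ such that*
$$A/\Lambda\le\ell\le\ell_1\quad\text{and}\quad\det G_I\le2\ell^{k-1}\qquad\Longrightarrow\qquad S_I\ge(1-\eta)\,k\,(\kappa'(1)+v).$$

*Proof.* Take $k\ge4$. Write $G=G_I$, $S_*:=k(\kappa'(1)+v)$ and $t_n:=\operatorname{tr}(G^{-1}G^{\circ n})$, where $G^{\circ n}$ is the entrywise power and $G^{\circ0}=\mathbf 1\mathbf 1^\top$. These matrices are positive semidefinite, so
$$S_I=\sum_n(\kappa_n+va_n)t_n,\qquad t_n\ge\frac{y^\top G^{\circ n}y}{y^\top Gy}\ge0\quad\text{for all }y\ne0.\tag{4}$$
Constants in this proof may depend on $k$.

*Step 1: nearly antipodal pairs.* Taking $y=e_i+e_j$ gives $t_0\ge2/(1+\rho_{ij})$. Let $c_1:=\min\{1,2\kappa(0)/S_*\}$. If some pair in $I$ has $1+\rho_{ij}\le c_1$, then $S_I\ge S_*$ and we are done. Assume from now on that there is no such pair.

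*Step 2: a bound for each power.* Let $u_*>0$ be the minimum of $c_1$ and the deficits of distinct pairs in $I$. Then $|\rho_{ij}|\le1-u_*$ for these pairs. There are three cases.

- If $nu_*\ge2\log k$, the off-diagonal entries of $G^{\circ n}$ are at most $k^{-2}$ in absolute value. Hence $t_n\ge(1-\frac1k)\operatorname{tr}G^{-1}$.
- If $nu_*<2\log k$ and $u_*=u_{ij}$, take $y=e_i-e_j$ in (4). This gives $t_n\ge(1-(1-u_*)^n)/u_*\ge n/(1+nu_*)$.
- If $nu_*<2\log k$ and $u_*=c_1$, take $y=e_1$. This gives $t_n\ge1\ge nc_1/(2\log k)$.

With $R_1:=(1+2\log k)/c_1$, we obtain for all $n$
$$t_n\ge\min\big\{n/R_1,\ (1-\tfrac1k)\operatorname{tr}G^{-1}\big\}.$$

*Step 3: attention.* Put $D_*:=4S_*/v$ and $D:=\min\{D_*,(1-\frac1k)\ell\operatorname{tr}G^{-1}\}$. Take $A$ from Proposition 11 with $R=R_1D_*$. Then
$$\sum_na_nt_n\ge\frac D\ell\sum_na_n\min\{1,n\ell/R\}\ge(\omega_k-\tfrac1k)D .$$
If $D=D_*$, then $S_I\ge vD_*/4=S_*$ and we are done. Assume therefore that $D<D_*$, so that $\operatorname{tr}G^{-1}\le2D_*/\ell$.

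The eigenvalues of $G$ satisfy $x_1\ge1$, hence $x_2\cdots x_k\le2\ell^{k-1}$. By AM–GM, $\operatorname{tr}G^{-1}\ge(k-1)2^{-1/(k-1)}/\ell$. For large $k$ it follows that
$$\sum_na_nt_n\ge(\omega_k-\tfrac1k)(1-\tfrac1k)^2\,2^{-1/(k-1)}\,k\ge(1-\eta)k.\tag{5}$$

*Step 4: the MLP.* All eigenvalues are at least $\ell/(2D_*)$, so the bound on their product gives $x_2\le C\ell$. Cauchy interlacing for the $2\times2$ principal submatrices gives $1-|\rho_{ij}|\le C\ell$. For small $\ell_1$, Step 1 excludes negative overlaps. Thus $u_{ij}\le C\ell$ throughout $I$, and Taylor's formula gives
$$\kappa[G]=\kappa'(1)G-\mu\mathbf 1\mathbf 1^\top+O(\ell^2).$$
Write $\mathbf 1=Ge_1+y$, where $y_1=0$ and $\|y\|=O(\ell)$. Since $\|G^{-1}\|=O(1/\ell)$, we have $\mathbf 1^\top G^{-1}\mathbf 1=1+y^\top G^{-1}y=1+O(\ell)$. As $\mu<\kappa'(1)$, a small enough $\ell_1$ gives
$$\operatorname{tr}(G^{-1}\kappa[G])=k\kappa'(1)-\mu+O(\ell)\ge(k-1)\kappa'(1).$$
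Take $k\ge1/\eta$ and add $v$ times (5). ∎

**Proposition 13.** *Fix $0<b<\mu/(2\bar K)$. There are constants $k$, $C$, $A\ge4$ and $\ell_1\in(0,\frac12)$ with the following property. Set $\ell_0:=A/\Lambda$ and $\tau:=\inf\{t:\ell(X_t)\le\ell_0\}$. For large $d$, every $X_0$ with $\ell(X_0)>\ell_0$, and every $t\ge0$,*
$$\mathbb P_{X_0}(\tau\le t)\le N^k\Big[\big(\ell_0/\ell(X_0)\big)^{bd}+Cd^2t\,(\ell_0/\ell_1)^{bd}\Big],\tag{6}$$
$$\mathbb E_{X_0}\big[\ell(X_t)^{-bd};\,\tau>t\big]\le N^k\big[\ell(X_0)^{-bd}+C\ell_1^{-bd}\big].\tag{7}$$

*Proof.* Let $q:=bd/(k-1)$, $F_I:=(\det G_I)^{-q}$ and $F:=\sum_{|I|=k}F_I$. Then $\ell^{-bd}\le F\le N^k\ell^{-bd}$. Itô's formula and Lemma 8 give
$$\mathcal LF_I\le qF_I\big[-(d-k-1-2q)S_I+(kd+2qk^2)\bar K\big].$$
Take $k>2b+1$. The coefficient of $S_I$ is then negative for large $d$, so $\mathcal LF_I\le Cd^2F_I$ for every $I$.

When Lemma 12 applies, the bracket divided by $kd$ is at most
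$$-\Big(1-\frac{k+1}d-\frac{2b}{k-1}\Big)(1-\eta)(\mu+\bar K)+\Big(1+\frac{2bk}{k-1}\Big)\bar K .$$
As $d\to\infty$, then $k\to\infty$, then $\eta\to0$, this tends to $2b\bar K-\mu<0$. We can therefore fix $\eta$ and $k$ so that $\mathcal LF_I\le-2c_2d^2F_I$ for these $I$ and large $d$, with $c_2>0$. Take $A$ and $\ell_1$ from Lemma 12.

The sets with $\det G_I>2\ell^{k-1}$ contribute at most $N^k2^{-q}F$ to $F$. This is $o(F)$, because $\log N=o(d)$. Hence $\mathcal LF\le-c_2d^2F$ on $\{\ell_0\le\ell\le\ell_1\}$. On $\{\ell>\ell_1\}$ we have $F\le N^k\ell_1^{-bd}$. Altogether,
$$\mathcal LF\le-c_2d^2F+Cd^2N^k\ell_1^{-bd}\qquad\text{on }\{\ell\ge\ell_0\}.$$
The function $F$ is smooth near this compact set. Dynkin's formula at $t\wedge\tau$, together with $F(X_\tau)\ge\ell_0^{-bd}$, gives (6). Applied to $e^{c_2d^2t}F(X_t)$, it gives (7). ∎

*Proof of Theorem 1(i) and Theorem 3(ii).* Choose $b$ so that $bd=(1-\varepsilon/2)\alpha$.

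Suppose $u_{ij}(X_0)=(1+o(1))s$ uniformly over distinct pairs, with $s\le1$. Then $G_I=(1-s)\mathbf 1\mathbf 1^\top+sI_k+o(s)$. For large $d$, all its eigenvalues are at least $s/2$ and the largest is at least $1$. Hence $\ell(X_0)\ge s/2$. Independent uniform tokens satisfy this with $s=1$ and probability tending to one, since $\mathbb P(\max_{i\ne j}|\rho_{ij}|>\delta)\le N^2e^{-d\delta^2/2}$. Taking $C_0=4A$, we may thus assume $\ell(X_0)\ge2\ell_0$ in both theorems.

Now (6) gives
$$\mathbb P_{X_0}(\tau\le T_-)\le N^k2^{-bd}+e^{O(d)}\Lambda^{-\varepsilon\alpha/2}\to0,$$
because $\Lambda\to\infty$ and $\alpha$ is a positive multiple of $d$. Before $\tau$, Lemma 10 gives $M\ge1-\rho\ge\ell_0/4\ge1/\Lambda>1/N$. This proves Theorem 3(ii) and the first claim of Theorem 1(i).

For the second claim, we have $\ell(X_0)\ge\frac12>\ell_1$. Markov's inequality and (7) give, for every $t\le T_-$,
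$$\mathbb P_{X_0}\big(\ell(X_t)\le\ell_1/2\big)\le\mathbb P_{X_0}(\tau\le T_-)+CN^k2^{-bd}\to0.$$
By Lemma 10 we can take $c=\ell_1/8$. ∎

## D PROOFS OF THE UPPER BOUNDS

### D.1 CONTRACTION OF THE LARGEST DEFICIT

The next lemma reduces contraction to a drift bound for the most distant pairs. It also applies after a Girsanov change of measure, which leaves $\Gamma$ unchanged.

**Lemma 14.** *Fix $\gamma,C_1>0$. Suppose that, whenever $M\le M_*$, the drift $b_{ij}$ of each deficit satisfies*
$$b_{ij}\le-\gamma Md+C_1(M-u_{ij})d+C_1M.\tag{8}$$

*(a) If $M_*=2$, then $\mathbb E_{X_0}M(X_t)\le(1+o(1))M(X_0)e^{-(\gamma-o(1))td}$.*

*(b) Fix $\gamma'\in(0,\gamma)$, and suppose $M(X_0)\le M_*/4$. With probability $1-o(1)$, we have $M(X_t)\le3M(X_0)e^{-\gamma'td}$ throughout the time interval on which the hypothesis holds.*

*The errors are uniform in $\beta$, $X_0$ and $M_*$.*

*Proof.* Let $q:=\lceil\sqrt{d\log N}\rceil$, so that $\log N=o(q)$ and $q=o(d)$. Put $V_q:=\sum_{i<j}u_{ij}^q$. Then $M^q\le V_q\le N^2M^q$, and Hölder's inequality gives
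$$V_q\le M\sum_{i<j}u_{ij}^{q-1}\le N^{2/q}V_q=(1+o(1))V_q .$$
By (3), the second-order Itô term of $V_q$ is at most $Cq^2M\sum_{i<j}u_{ij}^{q-1}=o(qd)V_q$. With (8), the drift of $V_q$ is therefore at most $-(\gamma-o(1))qd\,V_q$ on $\{M\le M_*\}$. Grönwall's inequality and $\mathbb EM\le(\mathbb EV_q)^{1/q}$ prove (a).

For (b), stop $e^{\gamma'qtd}V_q(X_t)$ when $M$ reaches $M_*$. This is a nonnegative supermartingale for large $d$. With probability at least $1-2^{-q}$ it never exceeds $2^qV_q(X_0)$. On this event, $M(X_t)\le2N^{2/q}M(X_0)e^{-\gamma'td}$ up to the stopping time. Since $2N^{2/q}\le3$, the stopping time is never reached. ∎

To check (8), consider a pair with deficit $u$ and overlap $r$. Put $\Phi_\kappa:=r\kappa(1)-\kappa(r)$ and $\Phi_a:=ra(1)-a(r)$. By (3), $\mathcal Lu\le(\Phi_\kappa+v\Phi_a)d+3\bar KM$. We have
$$\Phi_\kappa\le\mu u,\qquad\Phi_a\le M-u.\tag{9}$$
The first bound follows from $1-r^n\le nu$. For $r\ge0$, the second follows from Lemma 7(a). For $r\le0$, we have $r\le r^n$ for all $n$, so $\Phi_a\le0$.

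*Proof of Theorem 4.* In case (i), (9) gives (8) on all of $\mathcal M$ with $\gamma=-\mu$.

In case (ii), let $r_+:=\max\{r,0\}$. For $n\ge1$ we have $r-r^n\le(n-1)r_+u$. Summing over $n$ gives
$$\Phi_\kappa\le u\big[r_+\mu-(1-r_+)\kappa(0)\big].$$
Lemma 7 gives $\Phi_a\le\beta^2u-ua(1)$ and $a(1)\ge(1-M)_+\ge r_+-(M-u)$. Therefore
$$\Phi_\kappa+v\Phi_a\le-u\big[(1-r_+)\kappa(0)+r_+(v-\mu)-v\beta^2\big]+2v(M-u)\le-\gamma u+2v(M-u).$$
So (8) again holds everywhere. In both cases Lemma 14(a) applies. ∎

*Proof of Theorem 3(i).* Lemma 7(a,c) gives $\Phi_a\le-u+M(M+\pi\sqrt{M\log N})$. Choose $c_0$ so small that $v(M+\pi\sqrt{M\log N})\le(v-\mu)/4$ whenever $M\le M_*:=4c_0/\log N$. Together with $\Phi_\kappa\le\mu u$, this gives (8) with $\gamma=\frac34(v-\mu)$. Apply Lemma 14(b) with $\gamma'=\frac12(v-\mu)$. ∎

### D.2 CROSSING THE BARRIER

**Proposition 15.** *Suppose $0<\mu<v$, and fix $\varepsilon\in(0,1)$. For large $d$ there is a deterministic $t_*\le1$ such that, for all $\beta$ and $X_0$,*
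$$\mathbb P_{X_0}\big(M(X_{t_*})\le c_0/\log N\big)\ge(\log N)^{-(1+\varepsilon/2)\alpha}.$$

*Proof.* Set
$$\gamma':=\frac{\mu}{1+\varepsilon/4},\qquad t_1:=\frac1d,\qquad t_2:=\frac{\log(c_0^{-1}\log N)}{\gamma'd},\qquad t_*:=t_1+t_2 .$$
Then $t_*\to0$. Let $\zeta\in(0,1/24)$ be a constant, fixed in Step 2. We construct a measure $\mathbb Q$ by two successive Girsanov tilts. Both have bounded quadratic variation, so Novikov's condition holds.

*Step 1: reaching a small cap.* Choose a unit vector $e$ with $\langle e,X_0^i\rangle\ge-\frac12$ for all $i$. One exists, because a uniform choice fails with probability at most $Ne^{-d/8}$.

Since $\kappa-\kappa(0)$ is a covariance kernel, we may realize $B_t(x)=\sqrt{\kappa(0)}\,W^0_t+B'_t(x)$, where $W^0$ is a standard Brownian motion in $\mathbb R^d$ independent of the other noises. On $[0,t_1]$, give $W^0$ the drift $Dd\,e/\sqrt{\kappa(0)}$, with $D$ a constant. The relative entropy of this tilt is $D^2d/(2\kappa(0))=O(d)$. Under $\mathbb Q$, each $y=\langle e,X^i\rangle$ satisfies
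$$\mathrm dy=\big[Dd(1-y^2)-\tfrac{d-1}2K(1)y\big]\mathrm dt+\mathrm dn,$$
where $n$ is a martingale started at zero with quadratic variation rate at most $\bar K$. Choose $D$ so that the drift is at least $2d$ on $[-\frac34,1-\zeta]$.

With probability at least $1-2Ne^{-\zeta^2d/(8\bar K)}$, all $N$ martingales stay in $[-\zeta/2,\zeta/2]$ until $t_1$. On this event, $y_t\ge-\frac12+2td-\zeta/2$ until $y$ first enters $[1-\zeta,1]$, so it enters before $t_1$. Afterwards it stays at least $1-2\zeta$, because the drift is positive during each excursion below $1-\zeta$. Hence $M(X_{t_1})\le8\zeta$ with $\mathbb Q$-probability $1-o(1)$.

*Step 2: shrinking the cap.* Let $\chi:=\mu d/\bar K$. On $[t_1,t_*]$, tilt by the stochastic exponential of $\chi\int\langle X^1,\mathrm dZ^1\rangle$. The relative entropy is at most
$$\tfrac12\chi^2\bar Kt_2=(1+\varepsilon/4)\,\alpha\log\log N+O(d).$$
By (2), $Z^i$ acquires the drift $\chi K(\rho_{i1})X^1$. So $u_{ij}$ acquires the additional drift
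$$-\chi\big[K(\rho_{i1})(\rho_{j1}-\rho_{i1}\rho_{ij})+K(\rho_{j1})(\rho_{i1}-\rho_{j1}\rho_{ij})\big].$$
Lemma 7(a) gives $K(\rho_{i1})=\bar K+O(M)$, uniformly in $\beta$. The two differences in parentheses are $O(M)$, and their sum is $u_{ij}(\rho_{i1}+\rho_{j1})=2u_{ij}+O(M^2)$. The additional drift is therefore at most $(-2\mu u_{ij}+CM^2)d$.

Together with (9), this gives (8) for $M_*=32\zeta$ and $\gamma=\mu-32C\zeta$. Fix $\zeta$ so that $\gamma>\gamma'$. Lemma 14(b) then shows that, with $\mathbb Q$-probability $1-o(1)$,
$$M(X_{t_*})\le24\zeta\,e^{-\gamma't_2d}\le c_0/\log N .$$

*Step 3: returning to $\mathbb P$.* Let $E$ be the event in the statement. The data-processing inequality for relative entropy gives
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2\le(1+\varepsilon/4)\,\alpha\log\log N+O(d).$$
Since $\mathbb Q(E)\to1$ uniformly and $\log\log N\to\infty$, the claim follows. ∎

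*Proof of Theorem 1(ii).* Let $\tau'$ be the first time at which $M\le c_0/\log N$. Apply Proposition 15 and the Markov property on successive unit intervals:
$$\mathbb P_{X_0}(\tau'>T_+/2)\le\exp\big(-\lfloor T_+/2\rfloor(\log N)^{-(1+\varepsilon/2)\alpha}\big)\to0 .$$
By the strong Markov property and Theorem 3(i), with probability $1-o(1)$ we also have $M(X_t)\le e^{-(v-\mu)(t-\tau')d/2}$ for all $t\ge\tau'$. When $\tau'\le T_+/2$ and $t\ge T_+$, we have $t-\tau'\ge t/2$, which gives the stated bound. All estimates are uniform in $\beta$ and $X_0$. ∎
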